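\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\fm}{\mathfrak m}
\newcommand{\e}{\varepsilon}
\newcommand{\dif}{\,\mathrm d}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\dist}{dist}

\title{Exact Long-Time Dynamics and Scaling Laws of\\ Multi-class Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the behavior of one-pass stochastic gradient descent (SGD) with cross-entropy loss on anisotropic Gaussian mixtures in dimension $d$, in the phase where the risk tends to zero. The description covers $n=td$ samples, with $t$ ranging from a large constant to $\exp(d^c)$. Our main theorem shows that, as a function of $\log t$, the iterates follow a deterministic sweeping process: a point pushed along by an explicit shrinking family of convex sets. The theorem holds for every learning rate $\gamma/d$ with $\gamma$ fixed, any fixed number of classes, and covariances that may be singular and need not commute. We solve the sweeping process for power-law data, where one parameter $\kappa\in(0,1)$ measures how much of the mean lies in directions of small variance. There the risk is asymptotic to an explicit constant times $(\log t)^{\kappa/(1-\kappa)}/t$, and the classification error decays with the strictly larger exponent $4^{\kappa-1}/(2^\kappa-1)$. The learned classifier stays at a positive angle from the maximum-margin direction and from the whole ridge path. For unequal covariances, we show that the smaller spectral exponent governs the phase transition found by Collins-Woodfin and Seroussi, contrary to their conjecture, and that an intercept produces a second transition at $\kappa=\log_2(3/2)$.
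\end{abstract}

\section{Introduction}

High-dimensional limit theorems describe SGD during its first $O(d)$ steps. A scaling law concerns what happens afterwards, as the number of samples per dimension $t=n/d$ grows. For least squares, the same linear equations answer both questions. For classification, the equations are nonlinear and the risk is carried by ever rarer samples. An additive approximation on a bounded time interval then gives no rate for a risk that tends to zero.

Collins-Woodfin and Seroussi \cite{CS} derived the limiting ODEs for multi-class Gaussian mixtures with commuting covariances, and used them to find a phase transition. If enough of the class mean lies in directions of small variance, SGD moves toward those directions and the logistic risk keeps falling. In this extreme power-law phase, they bound the risk of the ODE between two unspecified powers of $t$. That result is for two classes with the same covariance, and it is conditional on an unproved hypothesis about the logistic weights. It leaves open which classifier SGD learns, at what rate, and what happens with more classes or unequal covariances.

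In this work, we answer these questions by finding a second deterministic limit of SGD, which takes over where the ODE limit ends.

\paragraph{Main contributions}
\begin{itemize}
\item We prove that SGD follows a sweeping process in the time variable $\log t$, uniformly over stretched-exponential horizons (Theorem \ref{thm:main}). The limit depends on neither the learning rate nor the class probabilities, and our assumptions concern only the data distribution.
\item We show that the risk of the last iterate is $1/t$ up to logarithmic factors for every mixture satisfying these assumptions. The speed of the sweeping process gives the exact prefactor whenever the classification error is polynomially smaller than the risk. Its position gives the exponents of the classification error.
\item For power-law data we compute the classifier, the risk with its constant, and the error exponent in closed form, for two classes and for multi-class simplex mixtures (Propositions \ref{prop:extreme} and \ref{prop:simplex}).
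\item We locate the phase transition for unequal covariances, find the exponent of the time-averaged risk on the critical line, and exhibit a second transition (Propositions \ref{prop:mild} and \ref{prop:intercept}).
\end{itemize}

The main technical difficulty is the length of the time interval, which rules out a Gronwall argument. We instead compare SGD with moving points by convexity. The gradient noise is measured by the accumulated probability that the model assigns to wrong labels. This quantity grows only like a power of $\log t$, which also lets us control the last iterate at large learning rates.

\subsection*{Related work}

\paragraph{Deterministic dynamics and scaling laws.}
Limits of one-pass SGD on the scale $n\asymp d$ go back to the physics literature, for example \cite{SS}, and were proved in wide generality in \cite{BGJ,CPPS,CS}. Scaling laws for least squares appear in \cite{PPXP,LWKBL}. For cross-entropy, \cite{TWTE} derives scaling laws from power-law class frequencies, with a growing number of orthonormal means. Noise within a class is treated there as a perturbation, up to a time inversely proportional to its size. In our setting this noise is of order one and determines the law. Teacher--student models are studied in \cite{KTR}, which finds a one-third law for hard labels, and in \cite{CZLZZ}, which compares several metrics for sketched softmax regression. That Gaussian classes with a decaying spectrum can be classified almost perfectly is known from functional data analysis \cite{DH}.

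\paragraph{Implicit bias and comparison arguments.}
On a finite separable data set, gradient descent and SGD converge to the maximum-margin direction \cite{SHNGS,NSS}, and gradient descent has the same limiting direction as the ridge path \cite{JDST}. For general smooth convex risks, the angle between these two paths is at most $\pi/4$ \cite{WBTY25}. Our limit reduces to the maximum-margin ray when the covariances vanish, but is different in general.

The sweeping process is due to Moreau \cite{Moreau}, and describing a descent curve through its sublevel sets is a known idea; see \cite{DDL}. Our proofs adapt three further ideas: the comparator analysis of logistic regression \cite{JT}, the use of extra margin in the comparator to absorb a large step \cite{WBTY24}, and the comparison of the last iterate with earlier iterates \cite{SZ}.

\paragraph{Notation}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\preceq$ is the semidefinite order.
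\item $c,C>0$ may change from line to line. They depend only on the constants $D,\gamma$ introduced below and, in the examples, on the exponents of the model. We write $f\asymp g$ if $cg\le f\le Cg$, and $f\sim g$ if $f/g\to1$.
\end{itemize}

\subsection{Model Set-up}

A sample is a pair $(a,i)$ with $a\in\R^d$, where the class $i\in\{1,\dots,\ell\}$ has probability $p_i$ and $\ell\ge2$.

\begin{assumption}[Data features]\label{ass:data}
Given the class, $a\sim\mathcal N(\mu_i,K_i)$. For a constant $D$ and all $i$, we have $p_i\ge1/D$, $\|\mu_i\|\le D$ and $0\preceq K_i\preceq DI_d$.
\end{assumption}

The parameter is $X=(x_1,\dots,x_\ell)\in\R^{d\times\ell}$. The logit gaps of a sample $(a,i)$ are $r_j(X)=\ip{a,x_i-x_j}$ for $j\ne i$. The cross-entropy risk and the classification error are
\[
\cL(X)=\E f(r(X)),\quad f(r)=\log\Big(1+\sum_je^{-r_j}\Big),\qquad \Err(X)=\Pr\big(\min_jr_j(X)\le0\big).
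\]
For an ordered pair $e=(i,j)$ of distinct classes, put
\[
m_e(X)=\ip{\mu_i,x_i-x_j},\qquad \sigma_e(X)=\|K_i^{1/2}(x_i-x_j)\|,\qquad P_e(X)=\Pr(r_j(X)\le0\mid i).
\]
Given the class $i$, we have $r_j\sim\mathcal N(m_e,\sigma_e^2)$. Also $\Err\asymp\max_eP_e$.

We attach to class $i$ the growing ellipsoids $E_i(h)=\{\mu_i+K_i^{1/2}z:\|z\|^2\le2h\}$. Their margin and their largest gap are
\[
M(h)=\max_{\|X\|\le1}\min_e\big(m_e(X)-\sqrt{2h}\,\sigma_e(X)\big),\qquad M^+(h)=\max_{i\ne j}\dist(E_i(h),E_j(h)).
\]
Both are nonincreasing in $h$.

\begin{assumption}[Slowly closing margin]\label{ass:margin}
For a horizon $H\in[1,d^{1/3}]$, we have $M(1)\ge1/D$ and $M^+(h/4)\le D\,M(4h)$ for $1\le h\le H$.
\end{assumption}

This says that the margin shrinks at most polynomially, and that no pair of classes is much easier to separate than the whole mixture. It holds in the zero-one model of \cite{CS}, in the interior of their extreme power-law phase, and in non-commuting multi-class versions of both (Proposition \ref{prop:general}).

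\subsection{Algorithmic set-up}

Fix any $\gamma>0$ and let $\eta=\gamma/d$. One-pass SGD is
\[
X_0=0,\qquad X_{k+1}=X_k+\eta g_k,
\]
where $-g_k$ is the gradient at $X_k$ of $X\mapsto f(r(X))$ for a fresh sample.

\section{Main Result: Deterministic dynamics in logarithmic time}

\paragraph{Time parametrization} We write $X_{td}=X_{\lfloor td\rfloor}$ and $h=\log t$.

\paragraph{Moving constraints} Define
\begin{equation}
b(h,\sigma)=\begin{cases}h+\sigma^2/2,&\sigma^2\le2h,\\ \sqrt{2h}\,\sigma,&\sigma^2\ge2h,\end{cases}
\qquad \Psi_e(h,X)=m_e(X)-b(h,\sigma_e(X)),
\end{equation}
and $\cC(h)=\{X:\Psi_e(h,X)\ge0\text{ for all }e\}$. Each $\Psi_e$ is $C^1$, concave in $X$ and decreasing in $h$. Thus the sets $\cC(h)$ are convex and shrink as $h$ grows. Equivalently, $X\in\cC(h)$ if and only if
\[
\ip{\mu_i+K_i^{1/2}z,\;x_i-x_j}\ge h-\tfrac12\|z\|^2\qquad\text{for all }i\ne j\text{ and }\|z\|^2\le2h .
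\]
The intuition is that a Gaussian deviation $z$ occurs with frequency about $e^{-\|z\|^2/2}$. By time $e^h$, it has pushed its own logit gap up to $h-\|z\|^2/2$.

\paragraph{Sweeping process} Let $Z(1)$ be the point of least norm in $\cC(1)$. We let $Z:[1,H]\to\R^{d\times\ell}$ be the Lipschitz path with $Z(h)\in\cC(h)$ such that, for almost every $h$,
\begin{equation}\label{eq:sweep}
Z'(h)=\sum_e\pi_e(h)\nabla\Psi_e(h,Z(h)),\qquad \pi_e(h)\ge0,\qquad \pi_e(h)\Psi_e(h,Z(h))=0 .
\end{equation}
In words, $Z$ moves only when the boundary of $\cC(h)$ pushes it, and then along an inward normal. Lemma \ref{lem:geometry} shows that $Z$ exists and is unique. Finally, set
\[
\nu_e(h,X)=\min\Big\{1,\frac{\sigma_e(X)^2}{2h}\Big\},\qquad \zeta(\nu)=\frac{(1+\nu)^2}{4\nu}\in[1,\infty].
\]

\begin{theorem}[Long-time learning curves]\label{thm:main}
Suppose Assumptions \ref{ass:data} and \ref{ass:margin} hold. There is $h_0=h_0(D,\gamma)$ such that, with probability at least $1-e^{-\sqrt d}$, the following hold simultaneously for all $t$ with $h_0\le h=\log t\le H/2$. Here $\e=\sqrt{(\log h)/h}$.
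\begin{enumerate}
\item \emph{(Trajectory)} $\|X_{td}-Z(h)\|\le C\e\|Z(h)\|$, and $\|Z(h)\|\asymp h/M(h)$.
\item \emph{(Risk)}
\[
\frac{c}{th}\le\cL(X_{td})\le\frac{h^C}{t},\qquad \int_0^t\cL(X_{sd})\dif s\asymp\frac{h}{M(h)^2}.
\]
\item \emph{(Classification error)} Let $\delta>0$. If \eqref{eq:sweep} holds at $h$ and $\pi_e(h)\ge\delta M(h)^{-2}$, then
\[
\left|\frac{\log t}{\log(1/P_e(X_{td}))}-\frac1{\zeta(\nu_e(h,Z(h)))}\right|\le C_\delta\sqrt\e .
\]
\item \emph{(Exact risk)} Let $\delta>0$ and $\theta\in(0,\frac12)$, and put $v_\pm=\|Z(h\pm\theta h)-Z(h)\|/(\theta h)$. If $\Err(X_{sd})\le s^{-1-\delta}$ for $\sqrt t\le s\le t$, then
\[
v_--\frac{C_{\delta,\theta}}{h^{1/4}M(h)}\le\sqrt{\gamma t\,\cL(X_{td})}\le v_++\frac{C_{\delta,\theta}}{h^{1/4}M(h)} .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
We always have $\sum_e\pi_e\le CM^{-2}$, so part 3 concerns the pairs whose multiplier has the largest possible order. It separates two phases. If $\nu_e<1$, the risk of the pair comes from correctly classified samples, and its error is polynomially smaller than $1/t$. If $\nu_e=1$, the risk comes from samples near the decision boundary, and the error exponent is locked at $1$. We call this phase \emph{frozen}, by analogy with the random energy model \cite{Derrida}. When $Z'$ varies slowly, part 4 says
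\[
\cL(X_{td})\sim\frac{\|Z'(\log t)\|^2}{\gamma t}.
\]
In the examples where we use part 4, its hypothesis is proved along the way.
\end{remark}

\begin{remark}[Limitations]
The number of classes is bounded. In the frozen phase we do not determine the prefactor of the risk beyond part 2. The error terms decay like powers of $\log t$, so the limits are approached slowly.
\end{remark}

Theorem \ref{thm:main} is proved in Section \ref{sec:proof}, in the following steps:
\begin{enumerate}
\item We relate $\cC(h)$ to the sublevel set $\{\cL\le e^{-h}\}$, and give a Doob decomposition for the distance from SGD to a moving point (Sections \ref{sec:estimates} and \ref{sec:doob}).
\item We compare the last iterate with a sequence of earlier iterates. This proves part 2 and shows that SGD nearly satisfies the constraints (Section \ref{sec:last}).
\item We compare SGD with $Z$, which proves parts 1 and 3 (Section \ref{sec:track}).
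\item When mistakes are rare, we compare SGD with a gradient flow whose speed is almost monotone. This proves part 4 (Section \ref{sec:exact}).
\end{enumerate}

\section{Illustrative example: Two classes with logistic loss}\label{sec:binary}

Let $\ell=2$ and $\mu_1=-\mu_2=\mu$. Write $\hat x_t$ for the difference of the two columns of $X_{td}$. It evolves as binary logistic SGD with learning rate $2\gamma/d$, so our $2\gamma$ is the $\gamma$ of \cite[Section 3]{CS}.

In this section and the next, $\gamma$ and the class probabilities are fixed and arbitrary. Limits are taken as $d\to\infty$ with $t=t_d\to\infty$, on an event of probability at least $1-e^{-\sqrt d}$. Table \ref{tab} summarizes the binary results. The proofs are in Appendix \ref{app:examples}.

\begin{table}[h]
\centering\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}\hline
\textbf{Model}&\textbf{Risk}&\textbf{Error exponent}\\\hline
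Mild power law, $\kappa>1$&bounded below&$0$\\
Critical power law, $\kappa=1$&$t^{-1/(2\alpha+1)+o(1)}$ (time average)&not determined\\
Extreme power law, $\kappa<1$&$\sim\text{const}\cdot(\log t)^{\kappa/(1-\kappa)}/t$&$4^{\kappa-1}/(2^\kappa-1)$\\
Zero-one&$\sim\text{const}/t$&$\infty$\\\hline
\end{tabular}
\caption{Scaling laws for binary logistic regression.}\label{tab}
\end{table}

\subsection{Zero-one model}

\begin{definition}[Zero-one model]
The covariances $K_1,K_2$ are commuting orthogonal projections. The projection $\mu_0$ of $\mu$ onto their common kernel satisfies $1/D\le\|\mu_0\|\le\|\mu\|\le D$.
\end{definition}

\begin{proposition}\label{prop:zeroone}
In the zero-one model, let $\log t=o(d^{1/3})$. Then, for every $p>0$,
\[
\Big\|\frac{\hat x_t}{\log t}-\frac{\mu_0}{\|\mu_0\|^2}\Big\|\to0,\qquad \cL(X_{td})\sim\frac1{2\gamma\|\mu_0\|^2t},\qquad \Err(X_{td})=o(t^{-p}).
\]
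\end{proposition}

The order $1/t$ was obtained in \cite{CS} for the ODE, under symmetry conditions and the hypothesis on the logistic weights.

\subsection{Power-law model}

\begin{definition}[Power-law model]\label{def:power}
For $0<\alpha_1\le\alpha_2$ and $\beta\ge0$, let $K_i=\operatorname{diag}((\rho/d)^{\alpha_i})_{\rho\le d}$ and $\mu_\rho^2=d^{-1}(\rho/d)^\beta$, where $\mu_\rho$ denotes the $\rho$th coordinate of $\mu$. We put
\[
\alpha=\alpha_1,\qquad K=K_1,\qquad \kappa=\frac{\beta+1}{\alpha},\qquad c_\star=\frac{\Gamma(\kappa)}{\alpha},\qquad \xi(s)=K^{-1}(I-e^{-sK})\mu .
\]
\end{definition}

The path $\xi$ is the gradient flow, started at $0$, of the quadratic $\frac12x^\top Kx-\mu^\top x$. When $\kappa<1$, we work in the window
\begin{equation}\label{eq:window}
t\to\infty,\qquad \log t=o\big(\min\{d^{1/3},d^{\alpha-\beta-1}\}\big).
\end{equation}
The second scale is intrinsic, because $\mu^\top K^{-1}\mu\asymp d^{\alpha-\beta-1}$.

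\begin{proposition}[Mild and critical power law]\label{prop:mild}
If $\kappa>1$, then $\cL(X)\ge c$ and $\Err(X)\ge c$ for every $X$. If $\kappa=1$ and $C\le t\le d^{\alpha+1/2}$, then
\[
\frac{c\,t^{-1/(2\alpha+1)}}{\sqrt{\log t}}\le\frac1t\int_0^t\cL(X_{sd})\dif s\le C\,t^{-1/(2\alpha+1)} .
\]
\end{proposition}

\begin{proposition}[Extreme power law]\label{prop:extreme}
Let $\kappa<1$ and assume \eqref{eq:window}. Then:
\begin{enumerate}
\item $\displaystyle\cL(X_{td})\sim\frac1{2\gamma c_\star t}\Big(\frac{2(1-\kappa)}{c_\star}\log t\Big)^{\kappa/(1-\kappa)}$.
\item $\displaystyle\frac{\log(1/\Err(X_{td}))}{\log t}\to\frac{4^{\kappa-1}}{2^\kappa-1}>1$.
\item $\|\hat x_t-\xi(s_t)\|=o(\|\xi(s_t)\|)$, where $s_t=\frac12\big(2(1-\kappa)c_\star^{-1}\log t\big)^{1/(1-\kappa)}$.
\item The angle between $\hat x_t$ and $(K+\lambda I)^{-1}\mu$ is bounded away from zero, uniformly in $\lambda\ge0$.
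\end{enumerate}
\end{proposition}

\begin{remark}
It was conjectured in \cite[Section 3.2]{CS} that, for $K_1\ne K_2$, the larger exponent determines the transition. Propositions \ref{prop:mild} and \ref{prop:extreme} show that the smaller one does. The larger exponent affects neither the threshold nor the leading asymptotics.
\end{remark}

\begin{remark}
Let $K_1=K_2$. By the first-order conditions, the maximum-margin separator of $E_1(u)$ and $E_2(u)$ has direction $(K+\lambda I)^{-1}\mu$ for some $\lambda$, at every level $u>0$ where they are disjoint. By Stein's lemma, so does every minimizer of the ridge-penalized risk. Part 4 therefore shows that SGD follows none of these. By part 3, it follows least-squares gradient flow on a logarithmic clock.
\end{remark}

The frozen phase occurs already for two classes, once an intercept is learned.

\begin{proposition}[Freezing transition]\label{prop:intercept}
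In the power-law model, let $\alpha_1<\alpha_2$ and $\kappa<1$, and append to each feature vector a coordinate equal to $1$. Under \eqref{eq:window}, $\cL(X_{td})=t^{-1+o(1)}$ and
\[
\frac{\log(1/\Err(X_{td}))}{\log t}\to
\begin{cases}\dfrac{(2^{\kappa+1}-1)^2}{8(2^\kappa-1)}>1,&\kappa<\log_2(3/2),\\[2mm] 1,&\kappa\ge\log_2(3/2).\end{cases}
\]
\end{proposition}

\section{Power-law Mixtures with Cross-Entropy Loss: Multi-class Example}

\subsection{General covariances}

For a matrix $0\preceq K\preceq I$, let $\Pi_y$ be its spectral projection onto $[0,y]$.

\begin{definition}[Regular mixture]\label{def:regular}
Let $\kappa\in[0,1)$ and $y_0\in(0,1)$. A mixture satisfying Assumption \ref{ass:data} is \emph{$\kappa$-regular down to $y_0$} if, for some such $K$, all $i\ne j$ and all $y\in[y_0,1]$,
\[
K_i\preceq DK,\quad K_i+K_j\succeq K/D,\quad \|\Pi_y(\mu_i-\mu_j)\|\le Dy^{\kappa/2},\quad \max_{\|X\|\le1}\min_em_e(\Pi_yX)\ge y^{\kappa/2}/D .
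\]
\end{definition}

No commutativity or symmetry is required.

\begin{proposition}\label{prop:general}
For such a mixture, $M(h)\asymp M^+(h)\asymp h^{-\kappa/(2-2\kappa)}$ for $1/4\le h\le cy_0^{\kappa-1}$. Hence Theorem \ref{thm:main} applies, with a larger $D$, whenever $H=\min\{d^{1/3},cy_0^{\kappa-1}/4\}\ge1$. In its range of $t$,
\[
\|X_{td}\|\asymp(\log t)^{\frac{2-\kappa}{2-2\kappa}},\qquad \cL(X_{td})=\frac{(\log t)^{O(1)}}t,\qquad \int_0^t\cL(X_{sd})\dif s\asymp(\log t)^{\frac1{1-\kappa}} .
\]
\end{proposition}

\subsection{Simplex means}

Let $\mathbf s_1,\dots,\mathbf s_\ell\in\R^{\ell-1}$ be unit vectors with $\ip{\mathbf s_i,\mathbf s_j}=-1/(\ell-1)$ for $i\ne j$. Take $K,\mu$ from Definition \ref{def:power} in dimension $d/(\ell-1)$. Give class $i$ the mean $\mu\otimes\mathbf s_i$ and the covariance $K\otimes I_{\ell-1}$.

\begin{proposition}\label{prop:simplex}
If $\kappa<1$ and \eqref{eq:window} holds, then
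\[
\cL(X_{td})\sim\frac{(\ell-1)^2}{\ell\gamma c_\star t}\Big(\frac{4(\ell-1)(1-\kappa)}{\ell c_\star}\log t\Big)^{\kappa/(1-\kappa)},\qquad
\frac{\log(1/\Err(X_{td}))}{\log t}\to\frac{4^{\kappa-1}}{2^\kappa-1}.
\]
\end{proposition}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We first state three lemmas, which are proved in Appendix \ref{app:main}. The theorem is vacuous unless $d^{1/3}\ge2h_0$, so we may assume that $d$ is large.

\subsection{Deterministic estimates}\label{sec:estimates}

Put $R(h)=h/M(h)$. We will use that $b\ge\max\{h,\sqrt{2h}\,\sigma\}$ and $\partial_hb=\max\{1,\sigma/\sqrt{2h}\}$.

\begin{lemma}[Geometry]\label{lem:geometry}
Let $1\le h\le H$. Then $M(h/4)\asymp M(4h)$ and $ch\le R(h)\le Ch^C$. Moreover:
\begin{enumerate}
\item[(a)] There is $W_h$ with $\|W_h\|\le CR(h)$ such that $\Psi_e(u,X+\theta W_h)\ge\Psi_e(u,X)+4h\theta$ for all $e$, $X$, $\theta\ge0$ and $0<u\le4h$. In particular, $W_h\in\cC(4h)$.
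\item[(b)] If $X\in\cC(h/2)$, then $\|X\|\ge cR(h)$ and $\sigma_e(X)\le C\sqrt h\,\|X\|/R(h)$ for all $e$.
\item[(c)] The path $Z$ exists and is unique, with $\|Z(h)\|\asymp R(h)$ and $\sigma_e(Z(h))\le C\sqrt h$. At every $h\in(1,H)$ where \eqref{eq:sweep} holds, $\|Z'(h)\|\le C/M(h)$ and $\sum_e\pi_e(h)\le C/M(h)^2$.
\end{enumerate}
\end{lemma}

The function $y\mapsto b(h,\|y\|)$ is convex. Its gradient is the projection onto the ball of radius $\sqrt{2h}$, which is $1$-Lipschitz. Such a function exceeds its tangent plane by at least half the squared difference of the gradients. Therefore, for all $X$ and $Y$,
\begin{equation}\label{eq:coco}
\Psi_e(h,X)-\Psi_e(h,Y)+h\Big(\sqrt{\nu_e(h,X)}-\sqrt{\nu_e(h,Y)}\Big)^2\le\ip{\nabla\Psi_e(h,Y),X-Y}.
\end{equation}

For a sample and a parameter $X$, let $w_j=-\partial_jf(r(X))>0$. Then $q=\sum_jw_j=1-e^{-f}$ is the probability assigned to wrong labels. The negative sample gradient $g$ satisfies
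\[
\ip{g,V}=\sum_jw_jr_j(V),\qquad |\ip{g,V}|\le q\,\varrho(V),\qquad \|g\|\le\sqrt2\,q\|a\|,
\]
where $\varrho(V)=\max_j|r_j(V)|$. Set $G(X)=\E q$ and $G_2(X)=\E q^2$, so that $G_2\le G\le\cL$. If $\|V\|\le1$, then each $r_j(V)$ is Gaussian with bounded mean and variance, given the class. Hence
\begin{equation}\label{eq:tail}
\E\big[e^{3\varrho(V)};\ \varrho(V)>C\sqrt u\,\big]\le e^{-u}\qquad(\|V\|\le1,\ u\ge1).
\end{equation}

\begin{lemma}[Risk estimates]\label{lem:risk}
Under Assumption \ref{ass:data}, the following hold for all $X,U$, all $h,u\ge1$ and all $A\ge0$.
\begin{enumerate}
\item[(a)] If $X\in\cC(h)$, then $\cL(X)\le C(1+\max_e\sigma_e(X)/\sqrt h)e^{-h}$. If $X\notin\cC(h)$, then $\cL(X)\ge ce^{-h}/\sqrt h$.
\item[(b)] $\ip{\nabla\cL(X),X-U}\ge\cL(X)+A\,G(X)-e^A\cL(U)$.
\item[(c)] $\cL(X)\le e^{C\sqrt u\|X-U\|}\cL(U)+e^{-u}\|X-U\|$, and $\|\nabla\cL(X)\|\le\min\{C,\ C\sqrt u\,\cL(X)+e^{-u}\}$.
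\end{enumerate}
\end{lemma}

\subsection{Doob decomposition}\label{sec:doob}

Let $N=\lfloor de^H\rfloor$ and $h_n=\log(n/d)$. We measure the noise between two times by
\[
S(n_0,n)=d^{-1/2}+\eta\sum_{k=n_0}^{n-1}G_2(X_k).
\]
A \emph{comparator} is a sequence $(U_k)$, defined from some deterministic time on, such that $U_k$ depends only on the first $k$ samples.

\begin{lemma}[Noise bound]\label{lem:doob}
Suppose Assumption \ref{ass:data} holds, and fix at most $4N$ comparators. With probability at least $1-e^{-\sqrt d}$, we have $\max_{k\le N}\|X_k\|\le CN$ and the following. For each comparator, and all $n_0\le n\le N$ in its range with $\Delta=\max_{n_0\le k\le n}\|X_k-U_k\|\le N^2$,
\begin{equation}\label{eq:doob}
\sum_{k=n_0}^{n-1}\Big(\|X_{k+1}-U_k\|^2-\|X_k-U_k\|^2+2\eta\ip{\nabla\cL(X_k),X_k-U_k}\Big)\le\frac{\Delta^2}4+C\,S(n_0,n).
\end{equation}
\end{lemma}

We use four kinds of comparators: the constants $W_{h_n}$; the constant $X_{n_0}$ from time $n_0$ on, for each $n_0$; the sequence $Z(h_k)$; and the gradient flow of $\cL$ started from $X_{n_0}$, for each $n_0$. All have norm at most $CN$ on the event of the lemma, so the restriction on $\Delta$ is automatic.

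The rest of the proof is deterministic on this event. Each time we use \eqref{eq:doob}, we apply it at all endpoints up to $n$ and take the maximum, which absorbs the term $\Delta^2/4$. For parts 1 and 2 we take $h=h_n$, since replacing $\log t$ by $h_{\lfloor td\rfloor}$ changes $Z$ and $\Psi_e$ by exponentially small amounts. We abbreviate $R=R(h)$ and $M=M(h)$.

\subsection{The risk of the last iterate}\label{sec:last}

\paragraph{A priori bounds.} Use \eqref{eq:doob} with $n_0=0$ and $U_k=W_h$, and Lemma \ref{lem:risk}(b) with $A=h$. Since $\cL(W_h)\le h^Ce^{-4h}$, we have $\eta ne^h\cL(W_h)\le C$. Thus, for $n'\le n$,
\[
\|X_{n'}-W_h\|^2+2\eta\sum_{k<n'}\big(\cL(X_k)+hG(X_k)\big)\le CR^2+\frac{\Delta^2}4+C\eta\sum_{k<n'}G(X_k).
\]
For $h\ge h_0$, the left side absorbs the last sum. Hence
\begin{equation}\label{eq:apriori}
\max_{k\le n}\|X_k\|\le CR,\qquad \eta\sum_{k<n}\cL(X_k)\le CR^2,\qquad \eta\sum_{k<n}G(X_k)\le CR^2/h .
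\end{equation}

\paragraph{Upper bound.} Let $y=\min_{k\le n}\cL(X_k)$, so that $y\le h^Ce^{-h}$ by \eqref{eq:apriori}. Fix a constant $A>0$. For $p=0,1,\dots$, let $k_p$ be the last $k\le n$ with $\cL(X_k)\le e^{pA}y$, and put $S_p=S(k_p,n)$.

Use \eqref{eq:doob} from time $k_p$, with the constant comparator $U=X_{k_p}$. For $k_p\le k\le n$ we have $\cL(X_k)\ge\cL(U)$, so $\ip{\nabla\cL(X_k),X_k-U}\ge0$. For $k_{p+1}<k\le n$ we have $\cL(X_k)\ge e^A\cL(U)$, so Lemma \ref{lem:risk}(b) improves this lower bound to $A\,G_2(X_k)$. It follows that
\[
\|X_n-X_{k_p}\|^2\le C_1S_p,\qquad A\,(S_{p+1}-d^{-1/2}-\eta)\le C_1S_p,
\]
where $C_1$ does not depend on $A$. Choosing $A=2C_1$ gives $S_{p+1}\le S_p/2+Cd^{-1/2}$.

By \eqref{eq:apriori}, $S_0\le h^C$. Hence $S_p\le C/h$ for some $p\le C\log h$, and then $\|X_n-X_{k_p}\|\le C/\sqrt h$. Lemma \ref{lem:risk}(c) with $u=h$ gives
\[
\cL(X_n)\le Ce^{pA}y+Ce^{-h}\le h^Ce^{-h}.
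\]
By Lemma \ref{lem:risk}(a), $X_n\in\cC(h-C\log h)\subset\cC(h/2)$. Lemma \ref{lem:geometry}(b), \eqref{eq:apriori} and the formula for $\partial_hb$ now give, for all $e$,
\begin{equation}\label{eq:feasible}
\|X_n\|\asymp R,\qquad m_e(X_n)\ge h/2,\qquad \sigma_e(X_n)\le C\sqrt h,\qquad \Psi_e(h,X_n)\ge-C\log h .
\end{equation}

\paragraph{Lower bound.} Let $n_0$ be the last $k\le n$ with $\cL(X_k)\ge e^{-h}/h$. It exists because $\cL(0)=\log\ell$. Then $S(n_0,n)\le C/h$, and Lemma \ref{lem:risk}(c) with $u=2h$ gives $\eta\sum_{k=n_0}^{n-1}\|\nabla\cL(X_k)\|\le C/\sqrt h$. With the comparator $X_{n_0}$, \eqref{eq:doob} yields $\Delta^2\le C\Delta/\sqrt h+C/h$, so $\Delta\le C/\sqrt h$. Using Lemma \ref{lem:risk}(c) again, $e^{-h}/h\le C\cL(X_n)+Ce^{-2h}$, as required.

\paragraph{The integral.} We have $f(r)\le\sum_j\big(\min\{1,e^{-r_j}\}+(r_j)_-\big)$ and $q\ge\frac12\min\{1,e^{-r_j}\}$ for each $j$. If $r\sim\mathcal N(m,\sigma^2)$ with $m>0$, then $\E r_-\le(\sigma^2/m)\Pr(r\le0)$. So \eqref{eq:feasible} gives $\cL(X_k)\le CG(X_k)$ whenever $h_k\ge h_0$. By \eqref{eq:apriori}, $\eta\sum_{k<n}\cL(X_k)\le CR^2/h$.

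In the other direction, $w_j\le e^{-r_j}$ implies
\[
-\ip{\nabla\cL(X),X}=\E\sum_jw_jr_j(X)\le2hG(X)+2\ell he^{-2h}.
\]
With the comparator $X_0=0$, \eqref{eq:doob} gives $cR^2\le\|X_n\|^2\le Ch\,\eta\sum_{k<n}\cL(X_k)+C$. Since $R^2/h=h/M^2$, this proves part 2.

\subsection{SGD is an approximate solution of the sweeping process}\label{sec:track}

Use \eqref{eq:doob} with $n_0=\lceil de^{h_0}\rceil$ and $U_k=Z(h_k)$. The initial distance is at most $C$, and $S(n_0,n)\le CR^2/h$. By convexity and Lemmas \ref{lem:geometry}(c) and \ref{lem:risk}(a),
\[
-\eta\sum_k\ip{\nabla\cL(X_k),X_k-U_k}\le\eta\sum_k\cL(U_k)\le C\eta\sum_{k=n_0}^{n-1}\frac dk\le Ch .
\]
It remains to account for the motion of the comparator. For almost every $u\in[h_k,h_{k+1}]$, equations \eqref{eq:sweep}, \eqref{eq:coco} and \eqref{eq:feasible} give
\[
\frac{\mathrm d}{\mathrm du}\|X_{k+1}-Z(u)\|^2=-2\ip{Z'(u),X_{k+1}-Z(u)}\le-2\sum_e\pi_e(u)\Psi_e(u,X_{k+1})\le\frac{C\log h}{M^2}.
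\]
These intervals have total length at most $h$. Hence $\Delta^2\le Ch(\log h)/M^2=C\e^2R^2$, which proves part 1.

For part 3, put $X=X_{td}$ and $Y=Z(h)$ in \eqref{eq:coco}, multiply by $\pi_e$ and sum:
\begin{equation}\label{eq:energy}
\sum_e\pi_e\Big[\Psi_e(h,X)+h\big(\sqrt{\nu_e(h,X)}-\sqrt{\nu_e(h,Z)}\big)^2\Big]\le\|Z'\|\,\|X-Z\|\le\frac{C\e h}{M^2}.
\end{equation}
Each $\Psi_e(h,X)$ is at least $-C\e h$. So, if $\pi_e\ge\delta M^{-2}$, then
\[
|\Psi_e(h,X)|\le C_\delta\e h,\qquad |\nu_e(h,X)-\nu_e(h,Z)|\le C_\delta\sqrt\e .
\]
On both branches of $b$ we have $2h\sigma_e^2/b(h,\sigma_e)^2=1/\zeta(\nu_e)$. Since $m_e=b+\Psi_e\ge h/2$, it follows that
\[
\frac{2h\,\sigma_e(X)^2}{m_e(X)^2}=\frac1{\zeta(\nu_e(h,Z))}+O_\delta(\sqrt\e).
\]
Finally, $\log(1/P_e)=y+O(\log y)$ with $y=m_e^2/(2\sigma_e^2)\ge h/2$, and $P_e=0$ if $\sigma_e=0$. This proves part 3.

\subsection{The exact risk}\label{sec:exact}

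Here constants may also depend on $\delta$ and $\theta$. We may assume that $\delta\le1$ and that $h$ is large. Let $n_0=\lceil dt^{1-\theta}\rceil$, $n=\lfloor td\rfloor$ and $J(X)=\E[f\min\{f,1\}]$. Since $q=1-e^{-f}$, we have $G_2\le J$ and $\cL-G\le J$.

\paragraph{The noise is small.} We claim that, for $n_0\le k\le n$ and $\|X-X_k\|\le h^{-1/2}$,
\begin{equation}\label{eq:J}
\cL(X)\asymp\cL(X_k),\qquad J(X)\le e^{-(1+c)h_k}.
\end{equation}
The first statement follows from Lemma \ref{lem:risk}(c) and part 2.

For the second, the hypothesis on $\Err$ gives $m_e^2\ge2(1+3\delta/4)h_k\sigma_e^2$ at $X_k$, for every $e$. By \eqref{eq:feasible}, at $X$ we still have $m_e\ge h_k/3$ and $m_e^2\ge2(1+\delta/2)h_k\sigma_e^2$. So, for a small $c_1>0$, the event $\mathcal E=\{\min_jr_j(X)\le c_1h_k\}$ has probability at most $e^{-(1+\delta/4)h_k}$. Outside $\mathcal E$ we have $f\le\ell e^{-c_1h_k}$. By H\"older's inequality,
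\[
J(X)\le\ell e^{-c_1h_k}\cL(X)+(\E f^p)^{1/p}\Pr(\mathcal E)^{1-1/p}.
\]
Since $(\E f^p)^{1/p}\le C_p(1+\|X\|)\le C_ph^C$, a large fixed $p$ proves \eqref{eq:J}. In particular, $S(n_0,n)\le d^{-1/2}+t^{-c}\le Ch^{-3/2}$.

\paragraph{Comparison with gradient flow.} Let $\tau_0=\eta n_0$ and $\tau_1=\eta n$. Solve $\dot Y=-\nabla\cL(Y)$ with $Y(\tau_0)=X_{n_0}$, and set $U_k=Y(\eta k)$. Because $\cL$ is convex and $\cL(Y)$ decreases,
\begin{align*}
-2\eta\ip{\nabla\cL(X_k),X_k-U_k}&\le2\eta\big(\cL(U_k)-\cL(X_k)\big),\\
\|X_{k+1}-U_{k+1}\|^2-\|X_{k+1}-U_k\|^2&\le2\eta\big(\cL(X_{k+1})-\cL(U_{k+1})\big).
\end{align*}
The sum of the right sides telescopes to at most $2\eta$. So \eqref{eq:doob} gives $\max_k\|X_k-U_k\|\le Ch^{-3/4}$, and Lemma \ref{lem:risk}(c) gives
\begin{equation}\label{eq:transfer}
\cL(X_n)=(1+O(h^{-1/4}))\,\cL(Y(\tau_1)).
\end{equation}
Between grid points $Y$ moves by at most $C\eta$. By \eqref{eq:J} and parts 1 and 2, for all $\tau\in[\tau_0,\tau_1]$,
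\begin{equation}\label{eq:Y}
\frac c{h\tau}\le\cL(Y(\tau))\le\frac{h^C}\tau,\qquad J(Y(\tau))\le C\tau^{-1-c},\qquad \|Y(\tau)-Z(\log(\tau/\gamma))\|\le C\e R .
\end{equation}

\paragraph{The speed is almost monotone.} Along $Y$ the gradient is nonzero, because $\cL(W_h)<\cL(Y)$. Put $v=\cL/\|\nabla\cL\|$ and $V=\nabla\cL/\|\nabla\cL\|$, evaluated at $Y(\tau)$. Then
\begin{equation}\label{eq:v}
\frac{\mathrm d}{\mathrm d\tau}\frac1\cL=\frac1{v^2},\qquad \|\dot Y\|=v\,\frac{\mathrm d}{\mathrm d\tau}\log\frac1\cL,\qquad \frac{\mathrm d}{\mathrm d\tau}\log v=\nabla^2\cL[V,V]-\frac{\|\nabla\cL\|^2}\cL .
\end{equation}
We have $\nabla^2\cL[V,V]=\E\sum_jw_jr_j(V)^2-\E\ip{g,V}^2$. By Cauchy--Schwarz, $\|\nabla\cL\|^2\le G\cdot\E\sum_jw_jr_j(V)^2$. Using $G\le\cL$ and \eqref{eq:tail}, we obtain
\[
\frac{\mathrm d}{\mathrm d\tau}\log v\ge-\E\ip{g,V}^2\ge-ChJ(Y)-e^{-2h}.
\]
Integrating and using \eqref{eq:Y},
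\begin{equation}\label{eq:mono}
v(\tau)\le(1+t^{-c})\,v(\tau')\qquad(\tau_0\le\tau\le\tau'\le\tau_1).
\end{equation}

Let $\tau_2=\tau_1h^{-C_2}$, with the constant $C_2$ so large that $\cL(Y(\tau_2))\ge h\cL(Y(\tau_1))$. Integrate the first identity of \eqref{eq:v} over $[\tau_2,\tau_1]$ and use \eqref{eq:mono}. This gives
\begin{equation}\label{eq:sandwich}
(1-C/h)\,v(\tau_2)\le\sqrt{\tau_1\cL(Y(\tau_1))}\le(1+C/h)\,v(\tau_1).
\end{equation}

\paragraph{Identifying the speed.} Note that $v_\pm\le C/M$ by Lemma \ref{lem:geometry}. Apply Lemma \ref{lem:risk}(b) at $Y(\tau_1)$, with $U=Z(h+\theta h)$ and $A=\theta h-2\log h$. Then $e^A\cL(U)\le Ce^{-h}/h^2\le\cL(Y(\tau_1))$, so at $Y(\tau_1)$ we have
\[
A(\cL-J)\le AG\le\|\nabla\cL\|\,(\theta hv_++C\e R).
\]
Hence $v(\tau_1)\le v_++C\e/M$. On the other hand, the second identity of \eqref{eq:v}, with \eqref{eq:Y} and \eqref{eq:mono}, gives
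\[
\theta hv_--C\e R\le\|Y(\tau_2)-Y(\tau_0)\|\le(1+t^{-c})\,v(\tau_2)\,(\theta h+C\log h).
\]
Hence $v(\tau_2)\ge v_--C\e/M$. Since $\e\le Ch^{-1/4}$, part 4 follows from \eqref{eq:transfer} and \eqref{eq:sandwich}. \qed

\appendix

\section{Details of main theorem proof}\label{app:main}

\subsection{Proof of Lemma \ref{lem:geometry}}

For any $X$ and $i\ne j$,
\begin{equation}\label{eq:gap}
m_{ij}+m_{ji}-\sqrt{2u}\,(\sigma_{ij}+\sigma_{ji})=\min_{y\in E_i(u),\,y'\in E_j(u)}\ip{y-y',x_i-x_j}\le\sqrt2\,M^+(u)\|X\|.
\end{equation}
Thus $M\le M^+\le2D$, and Assumption \ref{ass:margin} gives $M(h/4)\le DM(4h)$. Iterating from $M(1)\ge1/D$ gives $M(h)\ge ch^{-C}$.

(a) Let $W_h$ be $4h/M(4h)$ times a maximizer in the definition of $M(4h)$. Then $m_e(W_h)-\sqrt{8h}\,\sigma_e(W_h)\ge4h$. The claim follows because $b(u,\cdot)$ is nondecreasing and $\sqrt{2u}$-Lipschitz.

(b) If $X\in\cC(h/2)$, then $m_e\ge\max\{h/2,\sqrt h\,\sigma_e\}$. Hence $m_e-\sqrt{h/2}\,\sigma_e\ge(1-2^{-1/2})m_e>0$ for all $e$. Now \eqref{eq:gap} with $u=h/4$ gives $m_e\le CM(h)\|X\|$, and both claims follow.

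(c) We use Moreau's theorem \cite{Moreau}: if a family of nonempty closed convex sets in a Hilbert space is Lipschitz in Hausdorff distance, then from each point of the initial set there is a unique Lipschitz path that stays in the sets and whose negative derivative lies in the normal cone almost everywhere.

Apply it to $\cC(h)\cap\mathcal B$, where $\mathcal B$ is a closed ball centered at $W_H$ with $Z(1)$ in its interior. We have $\Psi_e(h,W_H)\ge3H$, and on $[1,H]\times\mathcal B$ each $\Psi_e$ is concave in $X$ and Lipschitz in $h$. So, for $h'<h$, moving a point of $\cC(h')\cap\mathcal B$ a fraction $O(h-h')$ of the way to $W_H$ puts it in $\cC(h)$. This is the required Lipschitz property, with a constant whose size is irrelevant.

Along the path, the distance to any point of the current set does not increase. Taking that point to be $W_H$ shows that the path never reaches $\partial\mathcal B$. Since $W_H$ is strictly feasible, the normal cone condition is equivalent to \eqref{eq:sweep}. This proves existence and uniqueness. Similarly $\|Z(h)-W_h\|\le\|Z(1)-W_h\|$, and $\|Z(1)\|\le\|W_1\|\le C$. So $\|Z(h)\|\le CR(h)$, and (b) gives the lower bound and the bound on $\sigma_e$.

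Suppose \eqref{eq:sweep} holds at $h\in(1,H)$. If $\pi_e>0$, then $u\mapsto\Psi_e(u,Z(u))$ has a minimum at $h$, so $\ip{\nabla\Psi_e,Z'}=\partial_hb(h,\sigma_e)\le C$. Hence $\|Z'\|^2\le C\sum_e\pi_e$. By (a), $\ip{\nabla\Psi_e,W_h}\ge4h$, so $\sum_e\pi_e\le\|Z'\|\|W_h\|/(4h)\le C\|Z'\|/M(h)$. These two inequalities give the remaining bounds. \qed

\subsection{Proof of Lemma \ref{lem:risk}}

(a) Let $X\in\cC(h)$, fix $e=(i,j)$, and put $v=\max\{1,\sigma_e/\sqrt{2h}\}$. Then $m_e\ge b(h,\sigma_e)=hv+\sigma_e^2/(2v)$. Since $\log(1+y)\le vy^{1/v}$ for $v\ge1$,
\[
\E[\log(1+e^{-r_j})\mid i]\le v\exp\Big(-\frac{m_e}v+\frac{\sigma_e^2}{2v^2}\Big)\le ve^{-h}.
\]
The upper bound follows from $f(r)\le\sum_j\log(1+e^{-r_j})$.

If $X\notin\cC(h)$, choose $e=(i,j)$ with $m_e<b(h,\sigma_e)=h+\sigma_ez_0-z_0^2/2$, where $z_0=\min\{\sigma_e,\sqrt{2h}\}$. Given the class $i$, write $r_j=m_e+\sigma_ez$ with $z$ standard normal. The event $\{z\le-z_0\}$ has probability at least $ce^{-z_0^2/2}/\sqrt h$. On it we have $(r_j)_+\le h-z_0^2/2$, and always $f\ge\frac12e^{-(r_j)_+}$.

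(b) Let $\mathbf 1$ be the all-ones vector. Since $\log(1+e^Ay)\le e^A\log(1+y)$ and $f$ is convex,
\[
e^Af(r(U))\ge f(r(U)-A\mathbf 1)\ge f(r(X))+Aq+\ip{g,X-U}.
\]
Take expectations and use $\E g=-\nabla\cL(X)$.

(c) With $\varrho=\varrho(X-U)$, we have $f(r(X))\le\min\{e^\varrho f(r(U)),\ f(r(U))+\varrho\}$. Use the first bound when $\varrho\le C\sqrt u\|X-U\|$, and otherwise the second together with \eqref{eq:tail}. The gradient bounds follow in the same way from $|\ip{g,V}|\le\min\{f,1\}\varrho(V)$. \qed

\subsection{Proof of Lemma \ref{lem:doob}}

The left side of \eqref{eq:doob} equals
\[
\eta^2\sum_k\|g_k\|^2+2\eta\sum_k\ip{g_k+\nabla\cL(X_k),X_k-U_k}.
\]
Note that $\log N\le2\sqrt d$. Except with probability $Ne^{-d}$, the first $N$ samples satisfy $\|a\|\le C\sqrt d$. Then $\|X_k\|\le CN$ and $\eta^2\|g_k\|^2\le C\eta q_k^2$. Since $e^y\le1+2y$ on $[0,1]$, the process $\exp\sum_k(q_k^2-2G_2(X_k))$ is a supermartingale. So, for fixed $n_0$ and $n$, the first sum is at most $CS(n_0,n)$, except with probability $e^{-20\sqrt d}$.

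For the second sum, fix $B=2^pd^{-1/4}\le2N^2$ with $p\ge0$ an integer. Put
\[
V_k=B^{-1}(X_k-U_k)\mathbf 1_{\{\|X_k-U_k\|\le B\}},\qquad y_k=\ip{g_k,V_k},\qquad \lambda=\frac{640\gamma}{B\sqrt d}\le Cd^{-1/4}\le1 .
\]
Let $\E_k$ denote expectation given the first $k$ samples. By \eqref{eq:tail} with $u=2\sqrt d$,
\[
\log\E_ke^{\lambda(y_k-\E_ky_k)}\le\E_k\big[e^{\lambda y_k}-1-\lambda y_k\big]\le\lambda^2\E_k\big[q_k^2\varrho(V_k)^2e^{\lambda\varrho(V_k)}\big]\le\lambda^2\Big(C\sqrt d\,G_2(X_k)+\frac1N\Big).
\]
Apply Markov's inequality to the corresponding exponential supermartingale. Except with probability $e^{-20\sqrt d}$,
\[
2\eta B\sum_k(y_k-\E_ky_k)\le2\eta B\lambda\Big(C\sqrt d\sum_kG_2(X_k)+1\Big)+\frac{40\eta B\sqrt d}\lambda\le CS(n_0,n)+\frac{B^2}{16}.
\]
There are at most $e^{10\sqrt d}$ choices of the comparator, $n_0$, $n$ and $B$, so a union bound applies. Finally, take the least $B\ge\Delta$. Then every indicator equals $1$, and $B^2\le4\Delta^2+d^{-1/2}$. \qed

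\section{Proofs of the examples}\label{app:examples}

\subsection{Regular mixtures}

\begin{proof}[Proof of Proposition \ref{prop:general}]
For $\|X\|\le1$ we have $\sigma_e(\Pi_yX)\le\sqrt{2Dy}$. Hence $M(h)\ge y^{\kappa/2}/D-2\sqrt{Dhy}$ for $y\in[y_0,1]$. Taking $y^{1-\kappa}=c/h$ proves the lower bound.

For the upper bound, a sum over dyadic intervals of the spectrum gives $\|K^{-1/2}(I-\Pi_y)(\mu_i-\mu_j)\|^2\le Cy^{\kappa-1}$ for $y\ge y_0$. So, for any unit vector $x$,
\[
\ip{\mu_i-\mu_j,x}\le Dy^{\kappa/2}+Cy^{(\kappa-1)/2}\big(\|K_i^{1/2}x\|+\|K_j^{1/2}x\|\big).
\]
Take $y^{1-\kappa}=C'/h$, with $C'$ so large that the last coefficient is at most $\sqrt{2h}$. Then no direction separates $E_i(h)$ from $E_j(h)$ by more than $Dy^{\kappa/2}$, so $M^+(h)\le Dy^{\kappa/2}$. The remaining statements are \eqref{eq:feasible} and part 2 of Theorem \ref{thm:main}.
\end{proof}

The zero-one model is $0$-regular down to any $y_0$, with $K=(K_1+K_2)/2$. In the power-law model,
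\begin{equation}\label{eq:mass}
\|\Pi_y\mu\|^2\le y^\kappa\quad(y>0),\qquad \|\Pi_y\mu\|^2\ge cy^\kappa\quad(d^{-\alpha}\le y\le1).
\end{equation}
So, for $\kappa<1$, this model and its intercept and simplex versions are $\kappa$-regular down to $Cd^{-\alpha}$. For the last condition of Definition \ref{def:regular}, take the columns of $X$ proportional to $\pm\Pi_y\mu$, or to $\Pi_y\mu\otimes\mathbf s_i$. Thus Theorem \ref{thm:main} covers the window \eqref{eq:window}.

\subsection{Approximate solutions}

It is enough to solve \eqref{eq:sweep} to leading order.

\begin{lemma}[Stability]\label{lem:stability}
Consider a sequence of mixtures as in Theorem \ref{thm:main}, with $D,\gamma$ fixed, $h\to\infty$ and $h\le H/2$. Call $V$ \emph{moderate} at level $u$ if $\|V\|=O(R(u))$ and $\max_e\sigma_e(V)=O(\sqrt u)$. Suppose that a $C^1$ path $Y$ and weights $\hat\pi_e\ge0$ satisfy, uniformly in $u\in[\sqrt h,2h]$:
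\begin{enumerate}
\item[(i)] $Y(u)$ is moderate, $\|Y'(u)\|=O(1/M(u))$, and $\hat\pi_e(u)=O(M(u)^{-2})$;
\item[(ii)] $\Psi_e(u,Y(u))\ge-o(u)$ for all $e$, and $\Psi_e(u,Y(u))=o(u)$ if $\hat\pi_e(u)>0$;
\item[(iii)] $\ip{Y'(u)-\sum_e\hat\pi_e(u)\nabla\Psi_e(u,Y(u)),V}=o(u/M(u)^2)$ for moderate $V$.
\end{enumerate}
Then $\|Y(u)-Z(u)\|=o(R(u))$ uniformly on $[h/2,2h]$. Moreover, on the event of Theorem \ref{thm:main}, each pair with $\hat\pi_e\asymp M^{-2}$ satisfies
\[
\frac{u}{\log(1/P_e(X_{e^ud}))}=\frac1{\zeta(\nu_e(u,Y(u)))}+o(1)\qquad\text{uniformly for }u\in[h/2,h].
\]
\end{lemma}

\begin{proof}
The difference $Z-Y$ is moderate by Lemma \ref{lem:geometry}(c). By \eqref{eq:coco} and (iii),
\[
\frac12\frac{\mathrm d}{\mathrm du}\|Y-Z\|^2\le-\sum_e\pi_e\Psi_e(u,Y)-\sum_e\hat\pi_e\big(\Psi_e(u,Z)-\Psi_e(u,Y)\big)+o\Big(\frac u{M(u)^2}\Big)\le o\Big(\frac u{M(u)^2}\Big).
\]
Integrating from $\sqrt h$ and using $R(\sqrt h)\le R(h)/\sqrt h$ proves the first claim.

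By \eqref{eq:feasible} and part 1 of Theorem \ref{thm:main}, $X_{e^ud}-Y(u)$ is then moderate and has norm $o(R(u))$. So \eqref{eq:energy} holds with $u,Y,\hat\pi$ in place of $h,Z,\pi$, and with right side $o(u/M(u)^2)$. The second claim follows exactly as in Section \ref{sec:track}.
\end{proof}

In particular, for fixed $\theta$ we may compute $v_\pm$ from $Y$, up to an error $o(1/M(h))$.

\begin{proof}[Proof of Proposition \ref{prop:zeroone}]
Take $Y(u)=u(\mu_0,-\mu_0)/(2\|\mu_0\|^2)$ and $\hat\pi_{12}=\hat\pi_{21}=1/(4\|\mu_0\|^2)$. Along $Y$ we have $\sigma_e=\Psi_e=0$ and $\nabla\Psi_e=(\mu,-\mu)$. Since $K_1+K_2\succeq I$ on the orthogonal complement of the common kernel, the inner product in (iii) is $O(\sigma_{12}(V)+\sigma_{21}(V))=O(\sqrt u)$.

So Lemma \ref{lem:stability} applies with $M\asymp1$ and $\nu_e=0$. This gives the direction and the error bound, and verifies the hypothesis of part 4 of Theorem \ref{thm:main}. The risk follows from $\|Y'\|^2=1/(2\|\mu_0\|^2)$.
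\end{proof}

\subsection{Proofs for the power-law model}

Let $\fm(s)=\mu^\top\xi(s)$ and $F(s)=\fm'(s)=\mu^\top e^{-sK}\mu$. Direct computation gives
\[
\xi'=\mu-K\xi,\qquad \|\xi'(s)\|^2=F(2s),\qquad \xi(s)^\top K\xi(s)=2\fm(s)-\fm(2s).
\]
Suppose $\kappa<1$, $s\to\infty$ and $s=o(d^\alpha)$. The distribution function $y\mapsto s^\kappa\|\Pi_{y/s}\mu\|^2$ is at most $y^\kappa$ and converges to $y^\kappa/(\beta+1)$. Hence, for continuous $\varphi$ with $|\varphi(y)|\le C/(1+y)$,
\begin{equation}\label{eq:spectral}
s^\kappa\mu^\top\varphi(sK)\mu\to\frac1\alpha\int_0^\infty\varphi(y)y^{\kappa-1}\dif y .
\end{equation}
In particular, $F(s)\sim c_\star s^{-\kappa}$ and $\fm(s)\sim c_\star s^{1-\kappa}/(1-\kappa)$.

\begin{proof}[Proof of Proposition \ref{prop:simplex}]
Let $\chi=\ell/(2\ell-2)$. Define $s=s(u)$ by $u=\chi\fm(2s)/2$, and let $Y(u)$ have columns $\frac12\xi(s)\otimes\mathbf s_i$. By \eqref{eq:window} and \eqref{eq:spectral}, this is well defined on $[\sqrt h,2h]$, with
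\[
(2s)^{1-\kappa}\sim\frac{2(1-\kappa)u}{\chi c_\star},\qquad F(2s)\asymp M(u)^2 .
\]
For every pair, $m_e=\chi\fm(s)$ and $\sigma_e^2=\chi(2\fm(s)-\fm(2s))\le2u$. Therefore
\[
\Psi_e(u,Y)=0,\qquad \nu_e(u,Y)=\frac{2\fm(s)}{\fm(2s)}-1\to2^\kappa-1 .
\]
Since $\sum_i\mathbf s_i=0$, the $i$th column of $\sum_e\nabla\Psi_e$ is $\ell(\mu-K\xi)\otimes\mathbf s_i$. Also $\mathrm du/\mathrm ds=\chi F(2s)$. So $Y$ solves \eqref{eq:sweep} exactly, with
\[
\hat\pi_e=\frac1{2\ell\chi F(2s)}\asymp M(u)^{-2},\qquad \|Y'(u)\|^2=\frac{(\ell-1)^2}{\ell F(2s)} .
\]
By \eqref{eq:spectral}, $\|Y\|^2\asymp s^{2-\kappa}\asymp R(u)^2$. Lemma \ref{lem:stability} now gives the error exponent $\zeta(2^\kappa-1)=4^{\kappa-1}/(2^\kappa-1)>1$, uniformly for times in $[\sqrt t,t]$. Hence part 4 of Theorem \ref{thm:main} applies.

Finally, $\|\xi'(s)-\xi'(s')\|^2=F(2s)-2F(s+s')+F(2s')$. Together with the asymptotics of $F$ and $s(u)$, this shows that $v_\pm/\|Y'(h)\|\to1$ when $d\to\infty$ and then $\theta\to0$. So $\gamma t\cL(X_{td})\sim\|Y'(h)\|^2$, which is the stated formula.
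\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:extreme}]
Use the same path with $\ell=2$. Since $K_2\preceq K_1$ and $m_{12}=m_{21}$, we have $\Psi_{21}\ge\Psi_{12}$, and $P_{21}\le P_{12}$ whenever $m_{12}>0$. The preceding proof therefore applies with $\hat\pi_{12}=1/(2F(2s))$ and $\hat\pi_{21}=0$. This gives parts 1 and 2. Part 3 follows from $s(h)\sim s_t$ and $\|\xi(s)-\xi(s')\|\le|s/s'-1|\,\|\xi(s')\|$.

For part 4, restrict to the coordinates on which $s_tK$ has eigenvalue $y\in[1,2]$. They carry a fixed fraction of $\|\xi(s_t)\|^2$, and the rescaled spectral measure of $\mu$ on them converges to a multiple of $y^{\kappa-1}\dif y$. There $\xi(s_t)$ is proportional to $\mu$ times $(1-e^{-y})/y$. Each ridge vector is proportional to $\mu$ times $1/(\omega y+1-\omega)$, for some $\omega\in[0,1]$. The latter functions form a compact subset of $C[1,2]$, and none of them is proportional to $(1-e^{-y})/y$. So the angle to $\xi(s_t)$ is bounded below, and part 3 finishes the proof.
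\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:intercept}]
The claim on the risk is part 2 of Theorem \ref{thm:main}. For the error, consider parameters whose two columns are $\pm\frac12(x,x_0)$, where $x_0$ is the intercept. Then
\[
\Psi_{12}=\mu^\top x+x_0-b(u,\|K_1^{1/2}x\|),\qquad \Psi_{21}=\mu^\top x-x_0-b(u,\|K_2^{1/2}x\|).
\]
Let $\phi=2-2^{1-\kappa}\in(0,1)$, which is the limit of $\xi^\top K\xi/\fm(s)$. Put $\vartheta=\max\{1,\phi/(2-2\phi)\}$ and $\psi=\max\{2-\phi,2\phi\}$. Define $Y(u)$ by
\[
u=\psi\,\fm(s),\qquad x=2\vartheta\,\xi(s),\qquad x_0=\mu^\top x-u=(2\vartheta/\psi-1)u .
\]
We have $K_2=K^{\alpha_2/\alpha_1}$ with $\alpha_2>\alpha_1$, and the eigenvalues of $K$ above any fixed threshold contribute $O(1)$ to $x^\top K_2x$. Hence $\sigma_{21}^2=o(u)$ and $\Psi_{21}=o(u)$.

Also $\sigma_{12}^2/(2u)\to2\vartheta^2\phi/\psi$. There are two cases.
\begin{itemize}
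\item If $\phi\le2/3$, then $\vartheta=1$ and $\psi=2-\phi$. The limit is $2^{\kappa+1}-2\le1$, and $\Psi_{12}/u\to4/\psi-2-2\phi/\psi=0$.
\item If $\phi\ge2/3$, then $\vartheta=\phi/(2-2\phi)$ and $\psi=2\phi$. The limit is $\vartheta^2\ge1$, and $\Psi_{12}/u\to2\vartheta/\phi-1-2\vartheta=0$.
\end{itemize}
In both cases $\max\{1,\sigma_{12}/\sqrt{2u}\}\to\vartheta$. The sum $\Psi_{12}+\Psi_{21}$ does not depend on $x_0$, and its gradient in $x$ is
\[
2\mu-(\vartheta^{-1}+o(1))K_1x-K_2x=2\xi'(s)+o(1)K_1x-K_2x .
\]
By Cauchy--Schwarz, the last two terms contribute $o(u)$ against a moderate $V$.

Take $\hat\pi_{12}=\hat\pi_{21}=\vartheta/(2\psi F(s))\asymp M(u)^{-2}$. With these weights, the term $2\xi'(s)$ matches the $x$ component of $Y'$. The intercept component of $Y'$ is $O(1)$. It contributes $O(R(u))=o(u/M(u)^2)$, because $M(u)\to0$. So Lemma \ref{lem:stability} applies, with $\nu_{21}\to0$ and $\nu_{12}\to\min\{1,2^{\kappa+1}-2\}$. Evaluating $\zeta$ at the latter value gives the result.
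\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mild}]
If $\kappa>1$, then $\mu^\top K^{-1}\mu\le C$. So $m_{12}\le C\sigma_{12}$ and $P_{12}\ge c$ for every $X$. Also $\cL\ge(\log2)\Err$.

Now let $\kappa=1$. We use only Lemmas \ref{lem:risk} and \ref{lem:doob}, with $H=d^{1/3}$. Neither needs Assumption \ref{ass:margin}. It suffices to treat $t\in\mathbb N/d$. Put $s=t^{2\alpha/(2\alpha+1)}\le d^\alpha$. Since $\mu_\rho^2/K_{\rho\rho}=1/\rho$,
\[
\|K^{-1/2}(I-\Pi_{1/s})\mu\|^2=\alpha^{-1}\log s+O(1),\qquad \fm(2s)=\alpha^{-1}\log s+O(1).
\]
Take the comparator $U=\frac12(\xi(s),-\xi(s))$, one for each $t$. By \eqref{eq:mass} and a dyadic sum, $\|U\|^2\le Cs$. Moreover,
\[
\cL(U)\le e^{-m_{12}+\sigma_{12}^2/2}=e^{-\fm(2s)/2}\le Cs^{-1/(2\alpha)}=Cs/t .
\]
Argue as for \eqref{eq:apriori}, with $A$ a large constant. This gives $\max_{k\le td}\|X_k\|^2+\eta\sum_{k<td}\cL(X_k)\le Cs$, which proves the upper bound.

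For the lower bound, split $\mu$ with $\Pi_{1/s}$. If $\|X\|^2\le Cs$, then $m_{12}\le C+\sqrt{2u}\,\sigma_{12}$, where $2u=\alpha^{-1}\log s+C$. Since $b(u+C',\sigma)\ge C'+\sqrt{2u}\,\sigma$, we have $X\notin\cC(u+C')$ for a large constant $C'$. By Lemma \ref{lem:risk}(a), $\cL(X_k)\ge cs^{-1/(2\alpha)}/\sqrt{\log s}$ for every $k\le td$.
\end{proof}

\end{document}
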